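# The one-pass space complexity of Poisson regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to fit a Poisson regression model within a factor $1+\varepsilon$ in one pass over the data. The bounds are tight up to logarithmic factors in every fixed dimension $d$, simultaneously in the number of rows $n$, the accuracy $\varepsilon$, and the largest count $y_{\max}$. For the $p$th-root-link with any real $p\ge1$, the answer is
$$\tilde\Theta\Big(\min\Big\{n,\ \big(n\,y_{\max}^{\max\{0,\,p/2-1\}}/\varepsilon^{p}\big)^{\nu/(\nu+2p)}\Big\}\Big),$$
where $\nu=d-2$ if rows are only inserted and $\nu=d$ if they can also be deleted. The algorithms need no complexity parameter, and the bound includes the cost of keeping the solution feasible. For constant $\varepsilon$, the ID- and square root-links thus admit sublinear summaries on all inputs, with only polylogarithmic dependence on the counts. For every $p>2$ and $d\ge3$, polynomially large counts force linear memory. This settles, for one-pass summaries, the question of Lie and Munteanu about higher root-links. We also give matching bounds for the canonical log-link.

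## 1 Introduction

Data reduction replaces a large dataset by a small summary from which a model can still be fitted. It is most useful when the summary can be built in a single pass, before anything is known about the fit. For Poisson regression, the standard model for counts, it has been unclear how small such a summary can be.

Lie and Munteanu [17] studied the $p$th-root-link, where the count of a row $x_i$ has mean $(x_i\beta)^p$. They proved that approximating the loss at *every* parameter vector takes $\Omega(n)$ bits. They then showed for $p\in\{1,2\}$ that a small increase of the intercept, called a *domain shift*, moves a solution away from the singularity of the loss at little cost. For the shifted domain they gave coresets whose size depends on a complexity parameter $\rho$, and for $p=1$ on $\sqrt{y_{\max}}$.

Two main questions remain. First, a solution must keep $x_i\beta$ positive on the discarded rows too. To ensure this, [17] retains the extreme points of the convex hull, of which there may be $n$. It also proposes an $\varepsilon$-kernel as a substitute. However, translating a hyperplane by a distance $\varepsilon$ changes the predictors by $\varepsilon$ times the slope, which can be large. So what does the whole task cost, feasibility included? Second, their shifting inequality fails for $p\ge3$, and they leave open whether any method extends to that range. We answer both questions for one-pass algorithms.

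### 1.1 Our contributions

Write $Y=y_{\max}$, and let $n_0$ bound the number of zero counts. The dimension $d$ includes the intercept. Each entry below, capped at $n$, is both an upper and a lower bound on the memory, up to logarithmic factors.

| Link | Insertions only | Insertions and deletions |
|---|---|---|
| ID ($p=1$) | $(n/\varepsilon)^{(d-2)/d}$ | $(n/\varepsilon)^{d/(d+2)}$ |
| square root ($p=2$) | $(n/\varepsilon^2)^{(d-2)/(d+2)}$ | $(n/\varepsilon^2)^{d/(d+4)}$ |
| $p$th root, $p>2$ | $(nY^{p/2-1}/\varepsilon^p)^{(d-2)/(d-2+2p)}$ | $(nY^{p/2-1}/\varepsilon^p)^{d/(d+2p)}$ |
| log ($d\ge3$, $Y\ge2$) | $n_0+(nY)^{(d-2)/d}$ | $n_0+(nY)^{d/(d+2)}$ |

1. We give algorithms for all real $p\ge1$, with no assumption on model fit or on the convex hull (Theorem 4.3). For insertions they are deterministic.
2. We prove matching lower bounds against all randomized algorithms (Theorem 6.2). They apply to the task of returning *one* good solution, whereas the bounds of [17, 20] concern answering loss queries.
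3. We locate a transition at $p=2$. The domain shift extends to $p>2$ if its length is divided by $Y^{1/2-1/p}$, and no one-pass method can avoid the resulting cost.
4. We show that memory polynomial in $n$ is necessary for $d\ge3$ even when all counts are $0$ or $1$ and $\rho\le2$ (Corollary 6.3).
5. We determine the complexity for the log-link (Theorems 5.1 and 6.4). For bounded counts, its linear cost is caused entirely by the zeros.

### 1.2 Our techniques

Say that a positive affine function has *margin* $\zeta$ on a set of rows if its minimum there is at least $\zeta$ times its maximum. Our first tool is a kernel for the likelihood: about $\zeta^{-(d-2)/2}$ weighted rows preserve the loss to inverse polynomial error at all parameters of margin $\zeta$. An ordinary geometric kernel needs this many rows just to approximate the convex hull. We cover the hull by cells on which every such predictor varies by at most a factor $3$, and match moments within each cell. With deletions we use global moments of degree about $\zeta^{-1/2}$, which occupy about $\zeta^{-d/2}$ bits.

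A shift creates a margin, but its length must be proportional to the largest predictor. A single row can make that too expensive. We therefore group the rows by the size of their counts and store about $k$ rows of each group exactly. They are chosen so that, for every $\beta$, each remaining residual accounts for at most about a $1/k$ fraction of the loss. For $p\le 2$, a margin $\zeta\approx\varepsilon(k/n)^{1/p}$ is then affordable. Balancing $k$ against the size of the kernel gives the exponents above.

For the lower bounds, a set of bits is encoded by points on a paraboloid. Later rows push the fitted hyperplane towards one of these locations. A near-optimal solution crosses that location if and only if the point is absent. The number of bits is limited by the loss that the encoding points themselves incur, and this limit matches the balance in the upper bound.

### 1.3 Related work

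The closest work is [17], from which we take the model and the idea of shifting the domain. Its combination of sampling and convex hulls was extended to transformation models in [12]. Query lower bounds for the log-link appear in [20]. For logistic and probit regression, parameterized coresets, streaming algorithms and space lower bounds are given in [21, 24, 11].

Our construction uses geometric kernels [1, 7] and the convex coverings of Arya, da Fonseca and Mount [4]. Polynomial sufficient statistics for generalized linear models were proposed in [14]. Moment matching within cells is used for $\ell_p$ subspace sketches in [16], and Carathéodory coresets are used in [18]. Andoni and Nguyen [3] introduced moment sketches for widths under deletions. Chan developed these further [8] and applied Chebyshev polynomials to kernels [9]. Our selection of stored rows adapts peeling [2], the online selection rule of [23], and iterative outlier removal [6, 13].

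## 2 Preliminaries and the Poisson $p$th-root-link model

A row consists of a distinct identifier $i\in[M]$, a vector $x_i\in\{1\}\times\{-M,\dots,M\}^{d-1}$, and a count $y_i\in\{0,\dots,Y\}$. Covariates of fixed precision reduce to this case by scaling. A stream inserts rows and, in the *turnstile* model, may delete rows that are present. At most $n$ rows are present at any time. We set
$$\nu=d-2\ \text{ for insertion streams},\qquad \nu=d\ \text{ for turnstile streams}.$$

The algorithm knows $n,Y,\varepsilon$ and the integer $M$. We take $M\ge C(nY/\varepsilon)^3$ for a large constant $C$. Unless stated otherwise, $d\ge2$ and $p\ge1$ are fixed, and constants may depend on them. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors $(\log M)^{O(1)}$. Space means the number of bits retained between updates. The computation within an update or after the stream is not charged.

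The negative log-likelihood is
$$f(\beta)=\sum_i g_{y_i}(x_i\beta),\qquad g_y(z)=z^p-py\log z+\log y!\quad(z>0).$$
We put $g_0(0)=0$, and $g_y(z)=\infty$ in all other cases with $z\le0$. A vector $\beta$ is *feasible* if $f(\beta)<\infty$. The task is to return, with probability at least $2/3$, a vector with $f(\beta)\le(1+\varepsilon)\mathrm{OPT}$, where $\mathrm{OPT}=\inf f$. We assume that some count is positive. Because of the intercept, the maps $x\mapsto x\beta$ are exactly the affine functions of the covariates.

The function $g_y$ is minimized at $\tau=y^{1/p}$. Its minimum $c_y$ satisfies $c_0=0$ and, by Stirling's bounds, $1\le c_y\le1+\frac12\log y$ for $y\ge1$. In particular $f\ge1$. We compare $g_y-c_y$ with
$$\varphi_\tau(r)=r^2\max\{\tau,|r|\}^{p-2},\qquad \varphi_0(r)=|r|^p .$$
Let $q$ be the least even integer with $q\ge p$. The function $\varphi_\tau$ is even and satisfies
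$$t\,\varphi_\tau(r)\le\varphi_\tau(tr)\le t^q\varphi_\tau(r)\qquad(t\ge1).\tag{1}$$
Doubling $\tau$ changes it by at most a constant factor. It is within a constant factor of $|r|^p$ when $|r|\ge\tau/2$.

**Lemma 2.1.** *There are $c,C>0$, depending only on $p$, such that with $\tau=y^{1/p}$,*
$$g_y(z)-c_y\ge(z^{p/2}-\sqrt y)^2\ge c\,\varphi_\tau(z-\tau)\quad\text{for }z\ge0,$$
*and $g_y(z)-c_y\le C\varphi_\tau(z-\tau)$ for $z\ge\tau/2$.*

Finally, we abbreviate
$$N=n\,Y^{\max\{0,\,p/2-1\}}.$$
All proofs are in the appendices. Appendix A states the published results that they use.

## 3 Summary construction

The construction has two parameters: an integer $k\ge1$ and a number $\zeta\in[M^{-O(1)},1/4]$.

### 3.1 Removing the influential rows

Call $\varphi:\mathbb R\to[0,\infty)$ *admissible* if it is even, vanishes at $0$, is nondecreasing on $[0,\infty)$, and satisfies $\varphi(tr)\le t^q\varphi(r)$ for $t\ge1$.

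**Lemma 3.1.** *Suppose each row $i$ determines a vector $a_i\in\mathbb Z^{d+1}$ with first coordinate $1$ and entries of size $M^{O(1)}$. Let $S$ be the final set of rows. In one pass and $\tilde O(k)$ bits we can find $H\subseteq S$ such that*
$$\varphi(a_iv)\le\frac{\Lambda}{k}\sum_{j\in S}\varphi(a_jv)$$
*for all $i\in S\setminus H$, all $v\in\mathbb R^{d+1}$ and all admissible $\varphi$. Here $1\le\Lambda=O(\log^{q/2}M)$. If $k>|S|$, then $H=S$.*

*For insertion streams the algorithm is deterministic and decides on arrival whether a row belongs to $H$. For turnstile streams it finds $H$ at the end, with probability at least $1-1/M$.*

### 3.2 Kernels for the likelihood

Let $\Psi$ consist of the functions $t^p$, $\log t$, and $e^{-st}$ for all $s>0$.

**Definition 3.2.** A *$\zeta$-summary* of a nonempty set $R$ of rows provides the following for every affine function $u$.

1. A number $\lambda(u)$ with $\min_Ru\le\lambda(u)\le\min_Ru+\zeta(\max_Ru-\min_Ru)$.
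2. If $\zeta\le u\le1$ on $R$, the sums $\sum_{i\in R}\psi(u(x_i))$ and $\sum_{i\in R}y_i\psi(u(x_i))$ for every $\psi\in\Psi$, each within $M^{-4}$.

It also provides $\sum_Ry_ix_i$ exactly and $\sum_R\log y_i!$ within $M^{-4}$.

**Lemma 3.3.** *A $\zeta$-summary can be maintained deterministically in $\tilde O(\zeta^{-\nu/2})$ bits. For insertion streams it consists of weighted input rows and $O(1)$ counters.*

### 3.3 Combining the results into an estimator

We divide the rows into $O(\log M)$ classes. Class $0$ holds the zero counts. Class $j\ge1$ holds the rows with $2^{j-1}\le y_i^{1/p}<2^j$. We apply Lemma 3.1 to each class, using
$$a_i=\big(x_i,\lceil My_i^{1/p}\rceil\big).$$
This splits class $j$ into stored rows $H_j$ and remaining rows $R_j$. We keep a $\zeta$-summary of $R_j$. In the turnstile model we summarize the whole class and delete $H_j$ from the summary at the end. The total space is
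$$\tilde O(k+\zeta^{-\nu/2}).\tag{2}$$
From now on we condition on the success of Lemma 3.1 in all classes.

**Lemma 3.4.** *The stored information determines a function $\hat f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with the following properties.*

1. *If $\hat f(\beta)<\infty$, then $x_i\beta>0$ for all rows, and $|\hat f(\beta)-f(\beta)|\le f(\beta)/M^2$.*
2. *If $x_i\beta>0$ for all rows, and $x\mapsto x\beta$ has margin $4\zeta$ on every nonempty $R_j$, then $\hat f(\beta)<\infty$.*

The estimator may decline a query, but every finite answer is accurate and certifies feasibility. This is how it avoids the $\Omega(n)$ bound of [17].

## 4 Main approximation result

It remains to show that some near-optimal vector is not declined. The first step is a shifting inequality that holds for every $p$. Let $e_1$ be the direction of the intercept.

**Lemma 4.1.** *For every feasible $\beta$ and every $\delta\ge0$,*
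$$f(\beta+\delta e_1)^{1/p}\le f(\beta)^{1/p}+4\delta N^{1/p}.$$

Once the influential rows are removed, a short shift creates the required margin.

**Lemma 4.2.** *There is a constant $C$ such that for $\zeta\le1/20$ and every feasible $\beta$, the shift $\delta=C\zeta(\Lambda f(\beta)/k)^{1/p}$ satisfies $\hat f(\beta+\delta e_1)<\infty$.*

The algorithm returns an approximate minimizer of $\hat f$. It never needs to know $\delta$.

**Theorem 4.3.** *Let $p\ge1$ and $0<\varepsilon\le1$. A $(1+\varepsilon)$-approximate solution for the $p$th-root-link, with $x_i\beta>0$ for all rows, can be computed in one pass using*
$$\tilde O\Big(\min\big\{n,\ (N/\varepsilon^p)^{\nu/(\nu+2p)}\big\}\Big)$$
*bits. For insertion streams the algorithm is deterministic.*

## 5 The canonical log-link

For the log-link, the loss of a row is $e^z-yz+\log y!$ with $z=x_i\beta$, and every $\beta$ is feasible. We again write $f$ for the total loss. The constant predictor $z=\log Y$ shows that $\mathrm{OPT}\le nY$.

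A positive count penalizes large $|z|$ in both directions. Lemma 3.1 therefore confines the predictors of the remaining rows to an interval of length $\tilde O(nY/k)$, and the same summaries apply. No shift is needed, so $\varepsilon$ enters only through $\log M$.

**Theorem 5.1.** *Suppose at most $n_0\le n$ of the final rows have count zero, and let $0<\varepsilon\le1$. A $(1+\varepsilon)$-approximate solution for the log-link can be computed in one pass using*
$$\tilde O\Big(n_0+\min\big\{n,\ (nY)^{\nu/(\nu+2)}\big\}\Big)$$
*bits. For insertion streams the algorithm is deterministic.*

## 6 Lower bounds

We reduce from indexing, as do the query lower bounds of [17, 20]. Here the second player cannot choose a query. He must add rows so that *every* near-optimal solution reveals the desired bit, although he does not know the first player's contribution to the loss.

For insertion streams, the bits are placed at $h^{d-2}$ lattice points of a paraboloid. With deletions we stack $h^2$ translated paraboloids, since the second player can remove the layers below his bit. This explains the two values of $\nu$. For $\nu=0$ the bound of Theorem 4.3 is polylogarithmic, so we assume $\nu\ge1$ throughout this section. Let
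$$N'=n\,\big(Y/(1+\log Y)\big)^{\max\{0,\,p/2-1\}}.$$

**Lemma 6.1.** *There are $c,\varepsilon_0>0$, depending only on $p$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $n\ge8d$, and let $m=h^\nu$ for an integer $h\ge1$. If*
$$m\le cn\qquad\text{and}\qquad m\,(\varepsilon dh^2)^p\le cN',$$
*then every one-pass $(1+\varepsilon)$-approximation algorithm for the $p$th-root-link uses $\Omega(m)$ bits, with an absolute implied constant.*

**Theorem 6.2.** *For $\varepsilon\le\varepsilon_0$, every one-pass $(1+\varepsilon)$-approximation algorithm for the $p$th-root-link uses*
$$\Omega\Big(\min\big\{n,\ (N'/\varepsilon^p)^{\nu/(\nu+2p)}\big\}\Big)$$
*bits. In particular, for $p>2$ it uses $\Omega(n)$ bits once $Y/(1+\log Y)\ge n^{4p/(\nu(p-2))}$.*

Since $N'=\tilde\Theta(N)$, this matches Theorem 4.3.

The next statement shows that a small complexity parameter does not remove the polynomial dependence on $n$, and that the restriction to low dimension is needed. Following [17], the data are *$\rho$-complex* if $\sum_i|x_i\beta|^p\le\rho\sum_i|x_i\beta-y_i^{1/p}|^p$ for all $\beta$.

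**Corollary 6.3.** *Let $\varepsilon\le\varepsilon_0/2$. Even on $2$-complex data with counts in $\{0,1\}$, one pass requires $\Omega(\min\{n,(n/\varepsilon^p)^{\nu/(\nu+2p)}\})$ bits. If $d$ may grow and $d\ge\log_2n+2$, insertion streams of such data require $\Omega(n/\log^pn)$ bits.*

The same encoding shows that both terms in Theorem 5.1 are necessary.

**Theorem 6.4.** *Let $Y\ge2$ and $\varepsilon\le1/4000$. Every one-pass $(1+\varepsilon)$-approximation algorithm for the log-link on data with at most $n_0\le n$ zero counts uses*
$$\Omega\Big(n_0+\min\big\{n,\ (nY/\log(nY))^{\nu/(\nu+2)}\big\}\Big)\quad\text{bits}.$$

## 7 Concluding remarks

For root-links, the cost of a one-pass summary is governed by the convex hull. Once the hull is known precisely enough to shift a solution cheaply, the likelihood can be added at a polylogarithmic overhead. For $p\le2$ the required precision does not depend on the counts. For $p>2$, a large count $y$ determines its predictor up to about $y^{1/p-1/2}$, which tends to zero, and eventually all of the hull must be kept.

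Our results concern space only. We have not optimized running times, and the exponents of the logarithmic factors grow with $d$. The lower bounds use an adversarial order of the rows, and it would be interesting to know the exponents for randomly ordered streams.

## A Details on the results used

**Fact A.1** (Streaming kernels [1, 7]). Fix $D\ge1$. For an insertion stream of $n$ points in $\mathbb R^D$, a deterministic algorithm storing $O(\zeta^{-(D-1)/2}\log^{O(1)}n)$ of the points maintains a subset $Q$ with the following property. For every affine function, the length of its range on $Q$ is at least $1-\zeta$ times the length of its range on all points. Here the length of a range is the maximum minus the minimum.

**Fact A.2** (Convex coverings [4]). Fix $D\ge2$. Let $K\subset\mathbb R^D$ be a convex body with centroid at the origin, and let $0<\zeta\le1$. Then $K$ is covered by $O(\zeta^{-(D-1)/2})$ centrally symmetric convex bodies, each of which lies in $(1+\zeta)K$ after being expanded by a factor $2$ about its center.

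For $D=1$ the same holds with $O(\log(2/\zeta))$ bodies. Indeed, for $K=[-1,1]$ take the intervals $[1+\zeta-2^{j+1}\zeta,\,1+\zeta-2^j\zeta]\cap[0,1]$, $j\ge0$, and their mirror images. For $D=0$ one body suffices.

**Fact A.3** (Bernstein; [22, Theorem 8.2]). Suppose $\psi$ is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $r>1$. Then some polynomial of degree at most $m$ approximates $\psi$ on $[-1,1]$ within $2Br^{-m}/(r-1)$.

**Fact A.4** (Indexing [15, 19, 5]). Alice has $m$ bits and sends one message to Bob. Bob has an index and must output the corresponding bit with probability at least $2/3$. The message needs $\Omega(m)$ bits, even with shared randomness and even if Bob knows all bits preceding his index.

## B Proofs for the Poisson model

**Proof of Lemma 2.1.** For $y=0$ all the expressions compared equal $z^p$. Let $y\ge1$ and $\mu=z^p$. The inequality $\log t\le t-1$ gives
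$$g_y(z)-c_y=\mu-y-2y\log\sqrt{\mu/y}\ge(\sqrt\mu-\sqrt y)^2 .$$
Put $t=z/\tau$ and divide by $y$. The three expressions become
$$t^p-1-p\log t,\qquad (t^{p/2}-1)^2,\qquad \varphi_1(t-1).$$
Each is positive for $t\ne1$, is asymptotic to a positive multiple of $(t-1)^2$ as $t\to1$, and is asymptotic to $t^p$ as $t\to\infty$. The last two are continuous on $[0,\infty)$, and the first on $[1/2,\infty)$. The required ratios are therefore bounded. ∎

## C Proofs for the summary construction

**Proof of Lemma 3.1.** Let $\operatorname{pdet}G$ be the product of the nonzero eigenvalues of a positive semidefinite matrix $G$. If $G$ is integral, this is a positive integer, because up to sign it is a coefficient of the characteristic polynomial. For all matrices below it is at most $M^{O(1)}$.

*Insertion streams.* We keep $k$ layers, initially empty. Let $G_l=\sum a_j^Ta_j$, summed over layer $l$. An arriving row $i$ joins the first layer for which $a_i^Ta_i\not\preceq G_l$, if there is one. The set $H$ is the union of the layers.

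When a row joins layer $l$, either the rank of $G_l$ increases, or $\operatorname{pdet}G_l$ is multiplied by $1+a_iG_l^+a_i^T>2$. Each layer therefore has at most $b=O(\log M)$ rows.

Let $i\notin H$. For every $l$ we have $(a_iv)^2\le v^TG_lv$, so layer $l$ contains a row $j$ with $|a_iv|\le\sqrt b\,|a_jv|$. Hence $\varphi(a_iv)\le b^{q/2}\varphi(a_jv)$. Averaging over the $k$ disjoint layers proves the inequality. A row is left out only if all layers are nonempty, so $H=S$ when $k>|S|$.

*Turnstile streams.* Let $\hat a_i=a_i^{\otimes q/2}$, a row vector of constant dimension $s$. For a set $S'$ of rows, put $G(S')=\sum_{i\in S'}\hat a_i^T\hat a_i$. With $\hat v=v^{\otimes q/2}$ we have $\hat v^TG(S')\hat v=\sum_{i\in S'}(a_iv)^q$.

After the stream we proceed in rounds, starting from $S'=S$. Define $\mathrm{lev}_i=\hat a_iG(S')^+\hat a_i^T$ for $i\in S'$, and $\mathrm{lev}_i=0$ for any possible row that is not in $S'$. These numbers sum to at most $s$.

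Each round has its own count-min sketch [10] with matrix entries. It uses $O(\log M)$ independently chosen, pairwise independent hash functions from the $M^{O(1)}$ possible rows to $16sk$ buckets. Each bucket stores the matrix $G$ of its rows. These matrices are maintained during the stream, and rows removed in earlier rounds are subtracted from them.

For each possible row $i$, estimate $\mathrm{lev}_i$ by the minimum of $\operatorname{tr}(G(S')^+G(\text{bucket of }i))$ over the hash functions. For one hash function the error is nonnegative and has mean at most $1/(16k)$. By Markov's inequality and a union bound, all estimates lie in $[\mathrm{lev}_i,\mathrm{lev}_i+1/(4k)]$ with probability at least $1-M^{-2}$.

Move to $H$ every row whose estimate is at least $1/(2k)$. These rows have $\mathrm{lev}_i\ge1/(4k)$, so they are present and there are at most $4sk$ of them. Let $S''$ be the set that remains. If $G(S'')\succeq G(S')/2$, stop. Otherwise continue with $S''$. In the latter case the rank has dropped or $\operatorname{pdet}$ has at least halved. So there are $O(\log M)$ rounds, and the space is $\tilde O(k)$.

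At termination, every $i\in S''$ satisfies
$$(a_iv)^q\le\mathrm{lev}_i\cdot\hat v^TG(S')\hat v\le\frac1k\sum_{j\in S''}(a_jv)^q .$$
Let $V=\max_{i\in S''}|a_iv|$, which we may assume to be positive. Admissibility gives $\varphi(a_jv)\ge(|a_jv|/V)^q\varphi(V)$. Summing over $S''$ yields $\sum_j\varphi(a_jv)\ge k\varphi(V)$, as required. Taking $v=e_1$ shows that $S''$ is empty or has at least $k$ rows. ∎

**Lemma C.1.** *Fix a constant $C$, and let $M^{-O(1)}\le t_0<t_1\le1$. Every $\psi\in\Psi$ is approximated on $[t_0,t_1]$ within $M^{-C}$ by a polynomial of degree $O(\sqrt{t_1/t_0}\,\log M)$.*

**Proof.** Consider the ellipse with foci $t_0,t_1$ that passes through $t_0/2$. Inside it we have $\operatorname{Re}t\ge t_0/2$ and $|t|\le2$. Every $\psi\in\Psi$ is analytic there and bounded by $O(\log M)$. When the foci are mapped to $\pm1$, the major semiaxis becomes at least $1+t_0/t_1$, so the semiaxes sum to at least $1+\sqrt{t_0/t_1}$. Apply Fact A.3. ∎

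**Proof of Lemma 3.3.** The sums $\sum y_ix_i$ and $\sum\log y_i!$ are kept in counters, with each $\log y_i!$ rounded down to a multiple of $M^{-5}$. By the *moments of degree $m$* of a weighted set we mean the numbers $\sum_iw_ix_i^\alpha$ and $\sum_iw_iy_ix_i^\alpha$, where $x^\alpha$ ranges over the monomials of degree at most $m$ in the $d-1$ covariates. There are $O(m^{d-1})$ of them. They determine $\sum_iw_iP(u(x_i))$ and $\sum_iw_iy_iP(u(x_i))$ for every affine $u$ and every polynomial $P$ of degree at most $m$.

*Insertion streams.* For property 1, maintain the set $Q$ of Fact A.1 and put $\lambda(u)=\min_Qu$.

For property 2, maintain a weighted subset of $R$ of total weight at most $n$. Each new row is added with weight $1$, and the subset is then reduced as follows. Let $K$ be the convex hull of its covariates, regarded as a body in its affine hull with the origin at its centroid. Cover $K$ as in Fact A.2, and assign each row to one body that contains it.

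Within each body, use Carathéodory's theorem for cones to choose new nonnegative weights with the same moments of degree $m=O(\log M)$ and with support of size $O(m^{d-1})$. Finally, round all weights down to multiples of $M^{-C}$. The result has $\tilde O(\zeta^{-(d-2)/2})$ rows, and its total weight has not increased.

Suppose that $\zeta\le u\le1$ on $R$, and hence on $K$. For $v\in K$,
$$u((1+\zeta)v)=(1+\zeta)u(v)-\zeta u(0)\ge0 .$$
If $v$ lies in a covering body with center $o$, then both points $o\pm2(v-o)$ lie in $(1+\zeta)K$. Hence $|u(v)-u(o)|\le u(o)/2$. On the rows assigned to this body, $u$ therefore takes values in $[b/3,b]$, where $b\in[\zeta,1]$ is its maximum on those rows.

By Lemma C.1, each $\psi\in\Psi$ is within $M^{-C}$ of a polynomial of degree $m$ on this interval. Moment matching thus changes the sums in property 2 by at most $2nYM^{-C}$ over all bodies. Rounding changes them by $O(nYM^{-C}\log M)$. There are at most $n$ reductions, so the total error is at most $M^{-4}$ for a large enough constant $C$.

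*Turnstile streams.* Let $m=O(\zeta^{-1/2}\log M)$ with a large enough constant. Keep the exact unweighted moments of degree $2m+1$. These are $O(m^{d-1})$ integers of $O(m\log M)$ bits each, which gives $\tilde O(\zeta^{-d/2})$ bits. Property 2 follows from Lemma C.1 on $[\zeta,1]$.

For property 1, write $u_i=u(x_i)$ and define
$$\lambda(u)=\inf_P\frac{\sum_iu_iP(u_i)^2}{\sum_iP(u_i)^2}.$$
The infimum is over real polynomials of degree at most $m$ for which the denominator is nonzero. The moments determine $\lambda(u)$. Clearly $\lambda(u)\ge\min_Ru$, with equality if $u$ is constant on $R$.

Otherwise normalize $u$ so that $\min_Ru=0$ and $\max_Ru=1$. With $T_m$ the Chebyshev polynomial, take
$$P(t)=T_m\Big(\frac{1+\zeta/2-2t}{1-\zeta/2}\Big).$$
Then $|P|\le1$ on $[\zeta/2,1]$, and $P(0)\ge\frac12(1+\sqrt\zeta)^m\ge\sqrt{2n/\zeta}$. Splitting the numerator at $u_i=\zeta/2$ gives $\lambda(u)\le\zeta/2+n/P(0)^2\le\zeta$. ∎

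**Proof of Lemma 3.4.** Let $z(x)=x\beta$, and consider a nonempty $R=R_j$. Write $A=\min_Rz$ and $B=\max_Rz$. The summary provides $\hat A=\lambda(z)$ and $\hat B=-\lambda(-z)$, which satisfy
$$A\le\hat A\le A+\zeta(B-A),\qquad B-\zeta(B-A)\le\hat B\le B.\tag{3}$$
The class *accepts* if $\hat A>0$ and $\hat A\ge4\zeta\hat B$. We set $\hat f(\beta)=\infty$ unless every such class accepts and $z>0$ on all stored rows. If $A\ge4\zeta B>0$, then the class accepts by (3). This proves property 2.

Suppose the class accepts. By (3) and $\zeta\le1/4$, we have $B-A\le2(\hat B-\hat A)<2\hat B$. Hence $A\ge\hat A-2\zeta\hat B\ge2\zeta\hat B>0$ and $B\le2\hat B$. With $b=2\hat B$, the function $u=z/b$ lies in $[\zeta,1]$ on $R$. The loss of $R$ equals
$$b^p\sum_Ru(x_i)^p-p\sum_Ry_i\log u(x_i)-p\log b\sum_Ry_i+\sum_R\log y_i!,$$
and the summary evaluates this within $M^{-4}(b^p+p+1)$. Lemma 2.1 gives $B^p\le2f(\beta)+2Y$. Since $b\le2B$ and $f\ge1$, the error is $O(M^{-3}f(\beta))$.

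Define $\hat f(\beta)$ as the sum of these estimates and the exact loss of the stored rows. There are $O(\log M)$ classes, so property 1 follows. ∎

## D Proofs for the main approximation result

**Proof of Lemma 4.1.** We claim that
$$(g_y^{1/p})'(z)\le4Y^{\max\{0,\,1/2-1/p\}}\qquad(z>0).$$
For $y=0$ the derivative is $1$. For $y\ge1$ and $z^p\le y$ it is nonpositive. In the remaining case put $g=g_y(z)\ge1$ and $s=z^{p/2}-\sqrt y$. Lemma 2.1 gives $0<s\le\sqrt g$, and
$$g_y'(z)=\frac{p(z^p-y)}{z}\le2ps\,(z^{p/2})^{1-2/p}.$$
If $p\le2$, we use $z^{p/2}\ge s$ to obtain $g_y'(z)\le2ps^{2-2/p}\le2pg^{1-1/p}$. If $p>2$, we use $z^{p/2}\le\sqrt y+\sqrt g\le2\sqrt{yg}$ to obtain $g_y'(z)\le4p\,y^{1/2-1/p}g^{1-1/p}$. This proves the claim.

The shift therefore increases each coordinate of the nonnegative vector $(g_{y_i}(x_i\beta)^{1/p})_i$ by at most $4\delta(N/n)^{1/p}$. Minkowski's inequality finishes the proof. ∎

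**Proof of Lemma 4.2.** Write $T=f(\beta)$, $z_i=x_i\beta\ge0$, $\tau_i=y_i^{1/p}$ and $\tilde\tau_i=\lceil M\tau_i\rceil/M$. Fix a class $j$ with $R_j\neq\emptyset$. Put $\tau=0$ if $j=0$, and $\tau=2^{j-1}$ otherwise. Both $\tau_i$ and $\tilde\tau_i$ lie in $[\tau,2\tau]$ for all rows of the class.

If $y_i=0$ there is no rounding. If $y_i\ge1$, then $\varphi_{\tau_i}(1/M)\le Y/M^2\le1\le g_{y_i}(z_i)$. By (1) and Lemma 2.1, it follows in both cases that
$$\varphi_\tau(z_i-\tilde\tau_i)=O(g_{y_i}(z_i)).$$
Let $r=\max_{i\in R_j}|z_i-\tilde\tau_i|$. Lemma 3.1 with $v=(\beta,-1/M)$ gives $\varphi_\tau(r)=O(\Lambda T/k)$.

*Case 1: $r<\tau/2$.* All $z_i$ with $i\in R_j$ lie in $[\tau/2,5\tau/2]$. The margin is at least $1/5\ge4\zeta$, and a positive shift preserves this.

*Case 2: $r\ge\tau/2$.* Now $r^p=O(\varphi_\tau(r))$. For $i\in R_j$ we get
$$0\le z_i\le2\tau+r\le5r\le V:=C'(\Lambda T/k)^{1/p}$$
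for a constant $C'$. After the shift $\delta=8\zeta V$, the margin is at least $\delta/(V+\delta)=8\zeta/(1+8\zeta)\ge4\zeta$.

The same $\delta>0$ works for all classes, and it makes all predictors positive. Apply Lemma 3.4. ∎

**Proof of Theorem 4.3.** Let $k_0=(N/\varepsilon^p)^{\nu/(\nu+2p)}$. If $k_0\ge n$, recover all rows by Lemma 3.1 with $k=n+1$. Otherwise choose
$$k=\lceil k_0\rceil,\qquad\zeta=c\,\varepsilon\Big(\frac{k}{\Lambda N}\Big)^{1/p}$$
for a small constant $c$. Since $k\le2N/\varepsilon^p$, we have $\zeta\le1/20$. Moreover,
$$\zeta^{-\nu/2}=\tilde O\Big(\big(N/(\varepsilon^pk_0)\big)^{\nu/(2p)}\Big)=\tilde O(k_0),$$
so the space (2) is $\tilde O(k_0)$.

For any feasible $\beta$, Lemmas 4.1 and 4.2 give a vector $\beta'$ with $\hat f(\beta')<\infty$ and
$$f(\beta')\le(1+4Cc\varepsilon)^pf(\beta)\le(1+\varepsilon/4)f(\beta).$$
Return any $\hat\beta$ with $\hat f(\hat\beta)\le(1+\varepsilon/10)\inf\hat f$. By Lemma 3.4, all its predictors are positive. Since $M^{-2}\le\varepsilon/10$,
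$$f(\hat\beta)\le\frac{(1+\varepsilon/10)^2(1+\varepsilon/4)}{1-\varepsilon/10}\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

## E Proof for the log-link

**Proof of Theorem 5.1.** Recover the rows with count zero by Lemma 3.1 with parameter $n_0+1$. Let $k=\lceil(nY)^{\nu/(\nu+2)}\rceil$. If $k>n$, recover all other rows as well, using parameter $n+1$. Otherwise apply Lemma 3.1 to the rows with positive counts, with $a_i=(x_i,0)$ and $q=2$. Keep a $\zeta$-summary of the remaining set $R$, where
$$V=2\Lambda nY/k\ge1,\qquad\zeta=1/(8V).$$
The space is $\tilde O(n_0+k+V^{\nu/2})=\tilde O(n_0+k)$. We may assume that $R\ne\emptyset$.

For $y\ge1$ and $r=z-\log y$, the loss of a row is
$$c_y+y(e^r-1-r)\ge e^r-r\ge|r|.\tag{4}$$
If $f(\beta)\le nY$, the values $|x_i\beta|$ of the rows with positive counts therefore sum to at most $nY+n\log Y\le2nY$. Lemma 3.1 with $\varphi=|\cdot|$ then gives $|x_i\beta|\le V$ on $R$.

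In the notation of (3), accept $\beta$ if $\hat B-\hat A\le2V$. Every $\beta$ with $f(\beta)\le nY$ is accepted. For any accepted $\beta$, (3) gives $B-A\le4V$ and $\hat B\le B\le\hat B+1$. Hence $u=\zeta(\hat B+2-z)$ lies in $[\zeta,1]$ on $R$, and the summary evaluates
$$\sum_Re^{z(x_i)}=e^{\hat B+2}\sum_Re^{-u(x_i)/\zeta}$$
within $M^{-4}e^{B+2}$. The first inequality of Lemma 2.1, applied to the mean $e^B$, gives $e^B\le2f(\beta)+2Y$. The other terms of the loss come from the counters and the stored rows.

We thus know $f(\beta)$ within a factor $1\pm M^{-2}$ at every accepted $\beta$. The set $\{f\le nY\}$ is nonempty, so the infimum of $f$ over accepted vectors is $\mathrm{OPT}$. Return an accepted vector whose estimate is within a factor $1+\varepsilon/10$ of the infimum of the estimates. ∎

## F Proofs for the lower bounds

### The encoding

Fix positive integers $h$ and $L$. Alice's $m=h^\nu$ bits are indexed by pairs $(u,t)$ with $u\in\{0,\dots,h-1\}^{d-2}$. For insertion streams $t=0$. For turnstile streams $t\in\{0,\dots,h^2-1\}$, and the pairs are ordered by $t$. For each bit equal to $1$, Alice inserts a row with
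$$x=\big(1,\ u,\ L(\|u\|_2^2+t)\big).$$
She then sends the memory of the algorithm to Bob.

Bob has an index $(u_0,t_0)$. In the turnstile model he first deletes Alice's rows with $t<t_0$, which he knows. He describes a point $(1,u,x_d)$ by the affine coordinates
$$u'=u-u_0,\qquad Z=x_d-L\big(2\langle u_0,u\rangle-\|u_0\|_2^2+t_0\big).$$
This change of coordinates preserves the integer lattice. Alice's rows have $Z=L(\|u'\|_2^2+t-t_0)$. The *target*, the location of Bob's bit, is $(u',Z)=(0,0)$. All of Alice's other remaining rows satisfy
$$L\max\{1,\|u'\|_1\}\le Z\le Ldh^2.\tag{5}$$

Bob now inserts further rows and obtains an approximate solution, which we view as an affine function $z(u',Z)$. If he can infer from $z$ whether the target is present, Fact A.4 shows that the memory has $\Omega(m)$ bits. All coordinates used below are $O((nY/\varepsilon)^3)$, so the rows are valid inputs.

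### Root-links

**Proof of Lemma 6.1.** All constants in this proof depend only on $p$. If $p\le2$, replace $Y$ by $1$, which does not change $N'$. Define
$$\ell=1+\log Y\le Y,\qquad y_1=\lfloor Y/2\rfloor,\qquad y_2=Y,\qquad\tau_j=y_j^{1/p},\qquad\sigma=\tau_2\sqrt{\ell/Y}\le\tau_2 .$$
Direct substitution gives
$$\sigma^p=\ell n/N'\le\ell,\qquad\varphi_{\tau_j}(\sigma)\le\ell\quad(j=1,2).\tag{6}$$
Let $\theta=K\varepsilon$ and $\delta=\theta\sigma$. We will choose the constant $K\ge1$ first, and then choose $\varepsilon_0$ and $c$ so that $\theta$ and $cK^p$ are sufficiently small. Put
$$Z_1=\lceil(\tau_1+\sigma)/\delta\rceil,\qquad Z_2=\lfloor(\tau_2+\sigma)/\delta\rfloor .$$
Since $(\tau_2-\tau_1)/\delta\ge(1-2^{-1/p})/\theta\ge2$, we have $\sigma/\delta\le Z_1\le Z_2\le2\tau_2/\delta$.

Use the encoding with $L=1$, and give Alice's rows count $0$. With $n'=\lfloor n/4\rfloor$, Bob inserts

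- $n'$ rows at $(0,Z_1)$ with count $y_1$,
- $n'$ rows at $(0,Z_2)$ with count $y_2$,
- $2(d-2)$ *guard* rows at $(\pm2Z_2e_j,Z_2)$, $1\le j\le d-2$, with count $y_2$.

Bob has at most $3n'$ rows, and there are at most $n$ rows in total. Let $F_0\le3n'\ell$ be the sum of the minima $c_y$ over Bob's rows. Let $F(z)$ be the loss of Bob's rows plus the sum of $|z|^p$ over Alice's rows. The function $F$ is convex, and it equals the Poisson loss whenever $z$ is feasible.

Bob declares the target present if and only if $z(0,0)\ge0$. If it is present, feasibility makes this answer correct. We must show that if it is absent, every $(1+\varepsilon)$-approximation has $z(0,0)<0$.

*Step 1: a nonnegative value at the target is costly.* Let $z$ be feasible with $z(0,0)\ge0$, and put $z_j=z(0,Z_j)$. Since $z$ is affine,
$$z_1\ge\frac{Z_1}{Z_2}z_2\ge\kappa z_2,\qquad\text{where }\kappa=\frac{\tau_1+\sigma}{\tau_2+\sigma}\le1 .$$
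With $\kappa_0=\tau_1/\tau_2$ we have
$$\kappa-\kappa_0=\frac{\sigma(\tau_2-\tau_1)}{\tau_2(\tau_2+\sigma)}\ge\frac{1-2^{-1/p}}2\sqrt{\ell/Y}.$$
If $Y\ge2$, then $\kappa_0^p\ge1/3$, so $\kappa^{p/2}-\kappa_0^{p/2}=\Omega(\sqrt{\ell/Y})$. If $Y=1$, the same holds because $\kappa=1/2$ and $\kappa_0=0$.

The point $(z_1^{p/2},z_2^{p/2})$ lies in the halfplane $\{(s_1,s_2):s_1\ge\kappa^{p/2}s_2\}$. The squared distance from $(\sqrt{y_1},\sqrt{y_2})$ to this halfplane is at least $Y(\kappa^{p/2}-\kappa_0^{p/2})^2/2=\Omega(\ell)$. Lemma 2.1 therefore gives
$$F(z)\ge F_0+\gamma_1n'\ell\tag{7}$$
for a constant $\gamma_1\in(0,1]$ that does not depend on $K$.

*Step 2: two comparison functions.* Let $z^\circ=\delta Z-\sigma$. On Alice's rows, both $z^\circ$ and $z^\circ+\sigma$ have absolute value at most $\sigma\max\{1,\theta dh^2\}$. By (6) and the hypotheses on $m$, Alice's contribution to $F$ at either function is at most $cK^pn\ell\le\gamma_1n'\ell/4$.

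On Bob's rows with count $y_j$, we have $|z^\circ-\tau_j|\le\delta$ and $z^\circ\ge\tau_j/2$. By Lemma 2.1, (1) and (6), each such row exceeds its minimum loss by $O(\theta\ell)$. For small $\theta$ this gives
$$F(z^\circ)\le F_0+\gamma_1n'\ell/2.\tag{8}$$
The function $z^\circ+\sigma=\delta Z$ is feasible, and its residuals on Bob's rows lie in $[0,2\sigma]$. The same estimates give
$$\mathrm{OPT}\le C_1n'\ell\tag{9}$$
for a constant $C_1\ge1$ that does not depend on $K$.

*Step 3: room to move when the target is absent.* Suppose the target is absent and $z$ is a $(1+\varepsilon)$-approximation with $z(0,0)\ge0$. By (9), $g_Y(z_2)\le2C_1\ell\le2C_1Y$. Since $g_Y(z_2)\ge-Y-pY\log(z_2/\tau_2)$, we obtain $z_2\ge\gamma_2\tau_2$ with $\gamma_2=e^{-(2C_1+1)/p}$.

Write $z(u',Z)=z(0,Z)+\langle w,u'\rangle$. Feasibility at the guards gives $\|w\|_\infty\le z_2/(2Z_2)$. Consider one of Alice's rows at which $z^\circ<0$. It has $Z<\sigma/\delta\le Z_2$, so $z(0,Z)\ge Zz_2/Z_2$. By (5),
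$$z(u',Z)\ge\frac{Zz_2}{Z_2}-\frac{Zz_2}{2Z_2}\ge\frac{z_2}{2Z_2}\ge\frac{\gamma_2\delta}{4}.$$

Let $\eta=\gamma_2\theta/8\le1/2$ and $z'=(1-\eta)z+\eta z^\circ$. At the rows just considered, $z'\ge\gamma_2\delta/8-\eta\sigma=0$. At all other rows, both $z$ and $z^\circ$ have finite loss. Hence $z'$ is feasible. By convexity, (7) and (8),
$$\mathrm{OPT}\le F(z')\le F(z)-\eta\gamma_1n'\ell/2\le(1+\varepsilon)\mathrm{OPT}-\gamma_1\gamma_2K\varepsilon\,n'\ell/16 .$$
For $K=17C_1/(\gamma_1\gamma_2)$ this contradicts (9). ∎

**Proof of Theorem 6.2.** For a small constant $c'$, let
$$h=\Big\lfloor c'\min\big\{n^{1/\nu},\ (N'/\varepsilon^p)^{1/(\nu+2p)}\big\}\Big\rfloor .$$
If $h=0$, the claimed bound is a constant. Otherwise Lemma 6.1 applies, and $h^\nu$ has the claimed order. For the last assertion, the condition on $Y$ implies $N'\ge n^{(\nu+2p)/\nu}$. ∎

**Proof of Corollary 6.3.** Take any stream with $Y=1$ and at most $n/2$ rows. Accompany each row by a copy that has count zero. The new data are $2$-complex, because the copies alone contribute half of $\sum_i|x_i\beta|^p$ to $\sum_i|x_i\beta-y_i^{1/p}|^p$.

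The new loss is $f(2^{1/p}\beta)+s\log2$, where $f$ is the original loss and $s=\sum_iy_i\le\mathrm{OPT}$. A $(1+\varepsilon)$-approximation for the new data thus yields a $(1+2\varepsilon)$-approximation for the original data. The first claim follows from Theorem 6.2.

For the second claim, apply Lemma 6.1 with $h=2$, in a dimension $d'\le d$ such that $2^{d'-2}$ is a small constant multiple of $n/\log^pn$. Fill the other coordinates with zeros. ∎

### The log-link

**Proof of Theorem 6.4.** We prove the two terms separately. In each case we may assume that the term exceeds a large constant.

*The term $n_0$.* Use the encoding with $L=2$, where $m=\Theta(n_0)$ and $m\le n_0/4$. Alice's rows have count $0$. Bob inserts one row with count $1$ at $(0,1)$, and $n'=\lfloor n_0/2\rfloor$ rows with count $0$ at $(0,2)$. There are at most $n_0$ rows. Let $z$ be a $2$-approximation, and put $z_j=z(0,j)$.

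If the target is absent, the functions $s(1-Z)$ with $s\to\infty$ show that $\mathrm{OPT}=1$. Hence $(e^{z_1}-z_1)+n'e^{z_2}\le2$. This implies $z_1\ge-2$ and $n'e^{z_2}\le1$, so
$$e^{z_0}=e^{2z_1-z_2}\ge e^{-4}n'.$$
If the target is present, the constant predictor $-\log n_0$ shows that $\mathrm{OPT}\le1+\log n_0$. The loss of the target then gives $e^{z_0}\le2(1+\log n_0)$. For large $n_0$, Bob can tell these cases apart.

*The second term.* Let $\varepsilon_1=1/4000$, $n'=\lfloor n/4\rfloor$ and $J=\lceil3\log(4nY)\rceil$. Use the encoding with $L=2J$, and give Alice's rows count $1$. Choose $h$ as large as possible subject to
$$m\le n/2,\qquad4mJdh^2\le\varepsilon_1n'Y .$$
Then $m$ has the claimed order. Bob inserts $n'$ rows with count $Y$ at $(0,J)$, and $n'$ rows with count $y'=\lfloor Y/2\rfloor\ge Y/3$ at $(0,J+1)$. The sum $F_0$ of their minimum losses is at most $2n'Y$.

Suppose the target is absent. With $s=\log(Y/y')\in[\log2,\log3]$, the function $\log Y-s(Z-J)$ fits Bob's rows exactly. By (5), it is nonpositive on Alice's rows, and each of them has loss at most $4Jdh^2$. Thus $\mathrm{OPT}\le F_0+\varepsilon_1n'Y$, and any $(1+\varepsilon)$-approximation $z$ has loss at most $F_0+4\varepsilon_1n'Y$.

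By the formula for the loss in (4), the residual $r$ of each of Bob's two groups satisfies $e^r-1-r\le12\varepsilon_1$. Hence $|r|\le0.09$. It follows that $z(0,J)\ge0$ and $z(0,J)-z(0,J+1)\ge1/2$. Since $z$ is affine,
$$z(0,0)\ge J/2>\log(4nY).$$

Suppose instead that the target is present. Its loss is at least $e^{z(0,0)}/2$ and at most $2\,\mathrm{OPT}\le2nY$. Hence $z(0,0)\le\log(4nY)$, and Bob again recovers his bit. ∎
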